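\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ee}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{From Averaging to Trapping:\\
The Sharp Cost of Independent Score Errors in Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score error of size $\eps$ in $L^2$ moves the output of a diffusion sampler by $O(\eps)$ in total variation. For Gaussian data and affine scores, Hurault, Terris, Moreau and Peyr\'e found that errors which are centered and independent across time steps are much less harmful: their effect is of order $\eps\sqrt\gamma$, and so vanishes with the stepsize $\gamma$. We determine how much of this gain survives for general data and general scores. On a fixed range of noise levels and in every dimension $d\ge3$, the worst-case expected total variation error is, up to constant factors,
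\[
\eps^2+\eps\min\big(1,\ d^{1/4}\sqrt\gamma\big).
\]
Independence therefore squares the error but does not remove it. The floor $\eps^2$ already occurs for standard Gaussian data and the Euler scheme. It is produced by a cascade of unbiased roundings, which steers the samples into sets that the $L^2$ norm barely sees. The factor $d^{1/4}$ is attained by a linear code. The matching upper bound is non-asymptotic and requires no smoothness of the data or of the errors.
\end{abstract}

\section{Introduction}

Diffusion models turn noise into samples by integrating a stochastic differential equation (SDE) whose drift is a learned score~\cite{ho,song}. The standard guarantee measures the quality of that score by one number, its $L^2$ error $\eps$ along the noised data. Girsanov's theorem then bounds its contribution to the total variation error by $\eps/2$~\cite{chen,benton}. This argument ignores the possibility that errors made at different times cancel.

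Hurault, Terris, Moreau and Peyr\'e~\cite{htmp} computed such a cancellation. They consider Gaussian data and a separately trained affine score at each time step, and they model the training errors as centered and independent across time. In their Theorem~3, these errors contribute a term of order $\gamma\eps^2$ to the squared Wasserstein error. The factor $\gamma$ then multiplies all the optimization and generalization terms of their Corollary~2. If this law were general, any amount of unbiased training noise could be removed by taking more steps. We show that it is not general, and we find the law that replaces it.

\smallskip
\noindent\textit{An Error Floor for Gaussian Data:}
Theorem~\ref{thm:cascade} constructs nonlinear errors for standard Gaussian data that are centered, independent, and of $L^2$ norm at most $\eps$ at every step. As $\gamma\to0$, they send a mass of order $\eps^2$ to infinity. The affine form of the errors in~\cite{htmp} thus cannot simply be dropped.

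\smallskip
\noindent\textit{A Dimension Factor for General Data:}
Theorem~\ref{thm:code} shows that, even at first order in $\eps$, the gain $\gamma$ in the squared error can deteriorate to $\min(1,\gamma\sqrt d)$.

\smallskip
\noindent\textit{A Matching Upper Bound:}
Theorem~\ref{thm:upper} proves that there is no other obstruction. Corollary~\ref{cor:sharp} combines the three results into the two-sided law of the abstract.

\paragraph{Related Work}

\noindent\textit{Beyond the Girsanov Bound.}
Cao et al.~\cite{cao} study the leading term in $\eps$ of the terminal error, including for errors localized in time. Khelifa et al.~\cite{khelifa} show that the solenoidal part of an error is invisible to the marginals. Giapitzakis et al.~\cite{gmrr} study when the growth of the bound with the time horizon can be reduced. The closest result to ours remains~\cite[Theorem~3]{htmp}. To our knowledge, the worst-case effect of independent centered errors was not known outside its affine Gaussian setting.

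\noindent\textit{Unbiased Gradient Noise.}
For Langevin algorithms, the variance of a stochastic gradient is known to enter the error multiplied by the stepsize~\cite{dk,dnr}. These results control the noise uniformly in space or along the trajectory of the algorithm. Score matching controls it only under the noised data, and our floor is caused by this difference.

\noindent\textit{Failures of $L^2$ Control.}
Errors hidden in regions of small probability can defeat Langevin dynamics~\cite{ccsw}, and can make the Wasserstein error of diffusion samplers diverge~\cite{zhou}. We use the same blind spot. The new difficulty is to bring a fixed amount of mass into it using only centered displacements. Our tool is stochastic rounding, a classical device of numerical analysis~\cite{croci}.

\noindent\textit{Critical Windows.}
Codes with large minimum distance have sharp decoding thresholds in Gaussian noise~\cite{tz}. In diffusion models this appears as the collapse transition~\cite{biroli}, whose width for random codebooks is about $d^{-1/2}$~\cite{cw}. We borrow this mechanism for Theorem~\ref{thm:code}, and prove the version that we need.

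\section{Background}

\paragraph{Diffusion sampling}
Let $X\sim p$, where $p$ is a probability measure on $\RR^d$ with finite second moment. Let $B$ be an independent Brownian motion, and set
\[
Y_t=tX+B_t,\qquad m_t(y)=\EE[X\mid Y_t=y].
\]
Thus $Y_t/t$ is a data point with noise of variance $\sigma^2=1/t$, and $m_t$ is the optimal denoiser. Write $(\cF_t)$ for the filtration of $Y$. The law of $X$ given $\cF_t$, called the posterior, is proportional to $e^{x\cdot Y_t-t|x|^2/2}p(dx)$. Moreover,
\begin{equation}\label{eq:exact}
dY_t=m_t(Y_t)\,dt+dW_t,\qquad dW_t=dB_t+(X-m_t(Y_t))\,dt,
\end{equation}
where $W$ is an $(\cF_t)$-Brownian motion. Up to a deterministic change of time and scale, this is the usual reverse-time SDE~\cite{montanari}, which is the case $\alpha=1$ of~\cite{htmp}.

We use the geometric grid $t_k=(1+\gamma)^k$, $0\le k\le K$, with $0<\gamma\le1$ and $K\ge1/\gamma$. Step $k$ covers $I_k=[t_k,t_{k+1})$. The choice $t_0=1$ only fixes the unit of length.

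\paragraph{Inexact scores}
The sampler starts from the law of $Y_1$ and follows
\begin{equation}\label{eq:sampler}
d\hat Y_t=\big[m_t(\hat Y_t)+e_k(t,\hat Y_{t_k},\hat Y_t)\big]dt+dW_t,\qquad t\in I_k.
\end{equation}
We call the errors \emph{frozen} if $e_k$ depends only on $\hat Y_{t_k}$, as when the network is called once per step. The sampler~\eqref{eq:sampler} has no discretization error, so it isolates the effect of the score. For frozen errors we also consider the Euler scheme
\begin{equation}\label{eq:euler}
\hat Y_{t_{k+1}}=\hat Y_{t_k}+\gamma t_k\big[m_{t_k}(\hat Y_{t_k})+e_k(\hat Y_{t_k})\big]+\sqrt{\gamma t_k}\,Z_k,\qquad Z_k\sim\cN(0,\id).
\end{equation}
Statements refer to~\eqref{eq:sampler} unless the Euler scheme is named.

In both cases the output is a draw from the exact posterior given $\hat Y_{t_K}$. We denote by $q$ its law for a fixed realization of the errors. The upper bounds need some such error-free final stretch, because an error made just before the output has no time to be damped. By data processing, all lower bounds in total variation also hold between the early-stopped variables $\hat Y_{t_K}$ and $Y_{t_K}$.

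\begin{ass}\label{ass}
The fields $e_0,\dots,e_{K-1}$ are random, jointly measurable and bounded. They are independent of each other and of the sampling noise, and $\Ee\,e_k(t,y,y')=0$ for all $t,y,y'$.
\end{ass}

Here $\Ee$ averages over the errors, while $\EE$ averages over $(X,B)$. The bound on the fields enters none of our estimates. Their \emph{energy} is
\[
\eps^2=\sum_{k<K}\eps_k^2,\qquad \eps_k^2=\Ee\,\EE\int_{I_k}|e_k(t,Y_{t_k},Y_t)|^2\,dt .
\]
Since a denoiser error is $\sigma^2$ times a score error, $\eps^2$ is the usual mean squared score error integrated against $d\sigma^2$.

\paragraph{Goal of the paper.}
We determine the largest possible value of $\Ee\,\TV(q,p)$ in terms of $\eps$, $\gamma$ and $d$. As in~\cite{htmp}, the expectation is outside the distance: the networks are trained once and then used for every sample. The letters $c$ and $C$ denote positive absolute constants.

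\section{Bounding the Effect of Independent Errors}

\paragraph{Linear response}
To first order, step $k$ changes the density $dq/dp$ by
\[
\delta_k(x)=\EE\Big[\int_{I_k}e_k(t,Y_{t_k},Y_t)\cdot(x-m_t(Y_t))\,dt\ \Big|\ X=x\Big].
\]
In total variation, the remainder is controlled by the energy alone.

\begin{lem}[Expansion with a uniform remainder, proof in Appendix~\ref{app:exp}]\label{lem:exp}
We have
\[
\Big|\,\Ee\,\TV(q,p)-\tfrac12\,\Ee\,\EE\big|\textstyle\sum_k\delta_k(X)\big|\,\Big|\le\tfrac12\eps^2 .
\]
\end{lem}

\paragraph{Speed of decisions}
An error at step $k$ affects a statistic $f(X)$ to first order only insofar as $f(X)$ is decided during that step. The next lemma shows that decisions take a relative time of order at least $d^{-1/2}$, even if each step is tested with its own statistic. Set
\[
\omega=1+\log\lceil\log_2t_K\rceil,\qquad \Lambda=\sqrt{d\,\omega}+\omega .
\]

\begin{lem}[Minimal width of critical windows, proof in Appendix~\ref{app:window}]\label{lem:window}
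Let $f_0,\dots,f_{K-1}$ map $\RR^d$ to a separable Hilbert space, with $\sum_k|f_k(x)|^2\le1$ for all $x$. Put
\[
\Delta_k=\EE\,\big|\EE[f_k(X)\mid\cF_{t_{k+1}}]-\EE[f_k(X)\mid\cF_{t_k}]\big|^2 .
\]
Then $\sum_k\Delta_k\le\min(1,C\gamma\Lambda)$. If $p$ is log-concave, then $\sum_k\Delta_k\le\gamma$.
\end{lem}

\begin{thm}[Sampling error with independent score errors, proof in Appendix~\ref{app:upper}]\label{thm:upper}
Under Assumption~\ref{ass},
\[
\Ee\,\TV(q,p)\le\tfrac12\eps^2+C\eps\sqrt{\min(1,\gamma\Lambda)} .
\]
If $p$ is log-concave, then $\Ee\,\TV(q,p)\le\frac12\eps^2+\frac12\eps\sqrt\gamma$. For the Euler scheme, any $p$ and $\eps\le1$,
\[
\Ee\,\TV(q,p)\le\tfrac12\eps^2+C\sqrt{\gamma d\,(1+\log t_K)} .
\]
\end{thm}

The first-order scaling $\eps\sqrt\gamma$ of~\cite{htmp} thus extends to all log-concave data and all errors. The general bound differs from it in two ways, the factor $\Lambda$ and a remainder that does not depend on $\gamma$. We now show that both are needed.

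\section{Lower Bounds on the Sampling Error}

\subsection{Critical window error}

For data drawn from a good code, the codeword is decided within a window of width about $d^{-1/2}$. Only the $1/(\gamma\sqrt d)$ steps inside the window share this decision, so each has a large influence on it.

\begin{thm}[Loss of a factor $\sqrt d$, proof in Appendix~\ref{app:code}]\label{thm:code}
Let $d\ge1$, $\eps\le1$ and $D_*=\min(d,\gamma^{-2})$. There are a finitely supported or Gaussian distribution $p$, and errors satisfying Assumption~\ref{ass} with energy at most $\eps^2$, such that
\[
\Ee\,\TV(q,p)\ge c\,\eps\,D_*^{1/4}\sqrt\gamma-\tfrac12\eps^2 .
\]
The same holds with frozen errors for $D_*=\min(d,\gamma^{-1})$. In both cases only $e_0$ is nonzero.
\end{thm}

Using a single step keeps the proof short. Corollary~\ref{cor:sharp} spreads the energy evenly over all steps.

\subsection{Trapping error}

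For standard Gaussian data, the sampler is a rescaled random walk with steps of size about $\sqrt\gamma$. A frozen error adds a centered kick to this walk. A kick of length $L\sqrt\gamma$ on a set of probability $a$ costs energy of order $aL^2$. The probability $a$ is computed under the noised data, wherever the samples actually are.

We first round every sample, at random and without bias, to the lattice $\sqrt\gamma\,\ZZ^3$. At the next step we round to a lattice twice as coarse, and so on. Stage $j$ uses kicks with $L\approx2^j$. It only has to act near the previous lattice, a set of probability about $8^{-j}$. The total energy is therefore about $\sum_j4^j8^{-j}$, which is finite. After $O(\log(1/\gamma))$ steps, the samples lie in a set so small that they can be thrown far away at negligible cost.

\begin{thm}[Error floor for Gaussian data, proof in Appendix~\ref{app:cascade}]\label{thm:cascade}
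Let $p=\cN(0,\id)$, and consider either~\eqref{eq:sampler} or the Euler scheme~\eqref{eq:euler}. In each case below, there are frozen errors satisfying Assumption~\ref{ass} with the stated properties.
\begin{enumerate}
\item[(i)] Let $d\ge3$ and let $\gamma$ be below an absolute constant. The errors vanish after $O(\log(1/\gamma))$ steps, their energy is at most an absolute constant $C_0$, and $\Ee\,\TV(q,p)\ge1/2$.
\item[(ii)] Let $d\ge6$, $0<\eps\le1$ and $\gamma\le\gamma_0(\eps)$. The energy is at most $\eps^2$, every step satisfies $\eps_k^2\le\gamma\eps^2$, and
\[
\Ee\,q\big(\{x:|x^{(1)}|>\gamma^{-1/50}\}\big)\ge c\,\eps^2,\qquad \Ee\,\TV(q,p)\ge c\,\eps^2,
\]
where $x^{(1)}$ is the first coordinate of $x$.
\end{enumerate}
\end{thm}

In~(ii), the data are Gaussian and the errors are centered, independent, and satisfy $\Ee\,\EE|e_k(Y_{t_k})|^2\le\eps^2$ at every step. Yet $q$ does not approach $p$ as $\gamma\to0$, even weakly. Since $W_2^2(q,p)\ge\frac12\int|x|^2dq-d$, the expected squared Wasserstein error tends to infinity. This does not contradict~\cite{htmp}, where the errors are affine.

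\subsection{Worst-case error}

Let $\mathcal R$ be the supremum of $\Ee\,\TV(q,p)$ over all $p$ on $\RR^d$ and all errors satisfying Assumption~\ref{ass} with energy at most $\eps^2$.

\begin{cor}[Sharp law, proof in Appendix~\ref{app:sharp}]\label{cor:sharp}
Let $d\ge3$, $\eps\le1$, and let $\gamma$ be below an absolute constant. Then
\[
c\,\Psi\le\mathcal R\le C\sqrt\omega\,\Psi,\qquad\text{where}\quad\Psi=\eps^2+\eps\min\big(1,d^{1/4}\sqrt\gamma\big).
\]
The lower bound still holds if we require $\eps_k^2\le\eps^2/K$ for every $k$. When $\gamma\le1/d$, we may also require the errors to be frozen.
\end{cor}

The factor $\omega$ is constant on a fixed range of noise levels, and grows doubly logarithmically with the range. On a fixed range, the worst case has three regimes. For $\gamma\ge d^{-1/2}$, independence brings no improvement over the Girsanov bound. For $\eps^2d^{-1/2}\le\gamma\le d^{-1/2}$, the error decreases like $\sqrt\gamma$. For smaller $\gamma$, it stays of order $\eps^2$.

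\section*{Conclusion}

To guarantee a total variation error $\eta$, the Girsanov bound asks for a mean squared score error of order $\eta^2$. With independent centered errors and small steps, order $\eta$ is sufficient, and no choice of stepsize allows more. Our examples are worst-case constructions, and we do not claim that SGD produces them. For frozen errors, the sharp law remains open when $d\le2$ or $\gamma\gg1/d$. We have also not treated the samplers of~\cite{htmp} with $\alpha\ne1$.

\appendix

\section{Upper bounds}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

Fix the errors, and set
\[
M_k=\int_{I_k}e_k(t,Y_{t_k},Y_t)\cdot dW_t,\qquad M=\sum_kM_k,\qquad L=e^{M-\langle M\rangle/2}.
\]
By Girsanov's theorem, $L$ is the density of the path law of $\hat Y$ with respect to that of $Y$ on $[1,t_K]$. The output is drawn from the exact posterior, so $dq/dp=\EE[L\mid X]$ and
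\[
\TV(q,p)=\tfrac12\,\EE\big|\EE[L-1\mid X]\big| .
\]
The remainder $R=L-1-M$ has mean zero. The inequality $e^z\ge1+z$ gives $R\ge-\langle M\rangle/2$. Hence $\EE|R|=2\,\EE R_-\le\EE\langle M\rangle$.

Given $X$, the process $B$ is a Brownian motion, so~\eqref{eq:exact} gives $\EE[M_k\mid X]=\delta_k(X)$. It remains to average over the errors and use $\Ee\,\EE\langle M\rangle=\eps^2$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

Write $f_k=f_k(X)$ and $g_k=\EE[f_k\mid\cF_{t_{k+1}}]$. Since $\Delta_k\le\EE|f_k|^2$, we have $\sum_k\Delta_k\le1$. For the general bound we may therefore assume $\gamma\Lambda\le1/8$.

\paragraph{Changing the noise level.}
By orthogonality,
\[
\Delta_k=\EE\big|f_k-\EE[f_k\mid\cF_{t_k}]\big|^2-\EE|f_k-g_k|^2 .
\]
Write $g_k=G_k(Y_{t_{k+1}}/t_{k+1})$. Conditional expectation is the best predictor, so the first term is at most $\EE|f_k-G_k(Y_{t_k}/t_k)|^2$.

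Given $X$, the variable $Y_t/t$ has law $\cN(X,\id/t)$. Put $\beta=1-t_k/t_{k+1}\le\gamma$. The ratio of the densities at times $t_k$ and $t_{k+1}$, evaluated at $Y_{t_{k+1}}/t_{k+1}$, equals
\[
(1-\beta)^{d/2}\exp\Big(\frac{\beta|B_{t_{k+1}}|^2}{2t_{k+1}}\Big)\le e^{\gamma Z/2},\qquad\text{where}\quad Z=\sup_{1\le t\le t_K}\Big(\frac{|B_t|^2}{t}-d\Big)_+ .
\]
Changing measure and summing over $k$ gives
\begin{equation}\label{eq:SZ}
\sum_k\Delta_k\le\EE\big[S\,(e^{\gamma Z/2}-1)\big],\qquad S=\sum_k|f_k-g_k|^2 .
\end{equation}

\paragraph{The factor $S$.}
We use a classical martingale argument~\cite{garsia}. Let $a_k=\EE[|f_k|^2\mid\cF_{t_{k+1}}]$ and $A=\sum_ka_k$, so that $S\le2+2A$. For $j\ge k$ we have $\EE[a_ka_j]=\EE[a_k|f_j|^2]$. Therefore
\[
\EE A^2\le2\sum_k\EE\Big[a_k\sum_{j\ge k}|f_j|^2\Big]\le2\,\EE A\le2,
\]
and $\|S\|_{L^2}\le5$.

\paragraph{The factor $Z$.}
Chernoff's method gives $\PP(\chi_d^2-d\ge2\sqrt{dx}+2x)\le e^{-x}$~\cite[Lemma~1]{lm}. By Doob's inequality, the same Chernoff bound applies to the running maximum of the martingale $|B_t|^2-td$. Thus, for every $s>0$,
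\[
\PP\Big(\sup_{s\le t\le2s}\big(|B_t|^2/t-d\big)\ge4\sqrt{dx}+4x\Big)\le e^{-x}.
\]
The interval $[1,t_K]$ is covered by $e^{\omega-1}$ intervals $[s,2s]$. Taking $x=\omega y$ with $y\ge1$ yields
\[
\PP(Z\ge4\Lambda y)\le e^{\omega-1-\omega y}\le e^{-y}.
\]
Let $Z'=Z/(4\Lambda)$. Since $\gamma\Lambda\le1/8$, we have $e^{\gamma Z/2}-1\le2\gamma\Lambda Z'e^{Z'/4}$, whose $L^2$ norm is at most $C\gamma\Lambda$. The Cauchy--Schwarz inequality in~\eqref{eq:SZ} proves the general bound.

\paragraph{Log-concave data.}
For a bounded scalar function $f$, It\^o's formula gives
\[
d\,\EE[f(X)\mid\cF_t]=\cov(f(X),X\mid\cF_t)\cdot dW_t .
\]
The posterior is $t$-strongly log-concave, so its covariance is at most $\id/t$ by the Brascamp--Lieb inequality~\cite{bl}. Hence $|\cov(f(X),X\mid\cF_t)|^2\le\EE[f(X)^2\mid\cF_t]/t$. Summing over the coordinates of $f_k$ gives $\Delta_k\le\log(1+\gamma)\,\EE|f_k|^2$, and we sum over $k$. \qed

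\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For fixed $x$, the variables $\delta_k(x)$ are independent, and they are centered by Fubini's theorem. Hence
\[
\Ee\Big|\sum_k\delta_k(x)\Big|\le\Sigma(x),\qquad\text{where}\quad\Sigma(x)^2=\sum_k\Ee\,\delta_k(x)^2 .
\]
View $\delta_k(x)$ and $M_k$ as elements of the Hilbert space of square-integrable functions of the errors. Put $f_k=\delta_k/\Sigma$, with $f_k=0$ where $\Sigma=0$. These functions satisfy the hypothesis of Lemma~\ref{lem:window}. The variable $M_k$ is $\cF_{t_{k+1}}$-measurable and $\EE[M_k\mid\cF_{t_k}]=0$. Therefore
\begin{align*}
\EE\,\Sigma(X)=\sum_k\EE\langle f_k(X),M_k\rangle
&=\sum_k\EE\big\langle\EE[f_k(X)\mid\cF_{t_{k+1}}]-\EE[f_k(X)\mid\cF_{t_k}],\,M_k\big\rangle\\
&\le\sum_k\eps_k\sqrt{\Delta_k}\le\eps\Big(\sum_k\Delta_k\Big)^{1/2}.
\end{align*}
Lemmas~\ref{lem:exp} and~\ref{lem:window} now give the first two bounds.

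\paragraph{Euler scheme.}
The scheme~\eqref{eq:euler} is~\eqref{eq:sampler} with the additional non-random error field $m_{t_k}(y)-m_t(y')$. Its path law and that of $Y$ are both equivalent to the law of a Brownian motion started from $Y_1$. The proof of Lemma~\ref{lem:exp} therefore applies even if this field is unbounded.

Let $\mu(t)=\EE|X-m_t(Y_t)|^2\le d/t$. Since $m_t(Y_t)$ is a martingale, summation by parts bounds the energy $b^2$ of the additional field by
\[
b^2\le\gamma\sum_kt_k\big(\mu(t_k)-\mu(t_{k+1})\big)\le\gamma d\,(1+\log t_K).
\]
The $e_k$ are centered, so the total energy is $\eps^2+b^2$. The additional linear response has $L^1$ norm at most $b$. Thus the first bound of the theorem increases by at most $(b+b^2)/2$. The claim follows from $\Lambda\le Cd(1+\log t_K)$, $\eps\le1$ and $\TV\le1$. \qed

\section{Lower bounds}

\subsection{Two reductions}\label{app:red}

\paragraph{Scaling.}
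For $a>0$, replace $X$ by $X/\sqrt a$, the process $Y$ by $(\sqrt a\,Y_{t/a})_t$, and the values of the errors by $e/\sqrt a$. This preserves~\eqref{eq:sampler}, the energy and the total variation error. It moves errors from $[s,(1+\gamma)s)$ to $[as,(1+\gamma)as)$. An example can therefore be made to start at any step. Translating $X$ by $z$ and $Y_t$ by $tz$ preserves the same quantities.

\paragraph{Gaussian data.}
For $p=\cN(0,\id)$ we have $m_t(y)=y/(1+t)$. With frozen errors, the variables $V_k=\hat Y_{t_k}/(1+t_k)$ satisfy
\begin{equation}\label{eq:walk}
V_{k+1}=V_k+\zeta_k(V_k)+s_kZ_k,\qquad\zeta_k(v)=\theta_k\,e_k((1+t_k)v),
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors. For~\eqref{eq:sampler} and~\eqref{eq:euler} respectively,
\[
(\theta_k,s_k^2)=\Big(\log\frac{1+t_{k+1}}{1+t_k},\ \frac{\gamma t_k}{(1+t_k)(1+t_{k+1})}\Big),\qquad
(\theta_k,s_k^2)=\Big(\frac{\gamma t_k}{1+t_{k+1}},\ \frac{\gamma t_k}{(1+t_{k+1})^2}\Big).
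\]
In both cases $\theta_k\ge\gamma/3$ and $s_k\le\sqrt\gamma/2$. Without kicks, $V_k$ is a centered isotropic Gaussian with coordinate variance in $[1/2,1]$. The output is $V_K$ plus an independent $\cN(0,\id/(1+t_K))$ vector. It is thus the sum of all the kicks and of a centered Gaussian vector with covariance at most $\id$.

For $k\le1/\gamma$ we have $t_k\le3$, and so
\begin{equation}\label{eq:cost}
\eps_k^2\le\frac{27}\gamma\int\Ee|\zeta_k(v)|^2\,\nu_k(dv),\qquad\nu_k=\cN\Big(0,\frac{t_k}{1+t_k}\id\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:code}}\label{app:code}

Let $D=\min(d,\lfloor\gamma^{-2}\rfloor)$ in the general case, and $D=\min(d,\lfloor1/(1000\gamma)\rfloor)$ in the frozen case.

If $D$ is below a large absolute constant, then $D_*\le C$. In this case take $p=\cN(0,\id)$ and $e_0=\pm\eps\gamma^{-1/2}u$, with a fair sign and a unit vector $u$. By~\eqref{eq:walk}, $q$ is a translate of $p$ by at least $\eps\sqrt\gamma/3$, which proves the claim. From now on $D$ is large, and $D\ge cD_*$.

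\paragraph{The code.}
We use the Gilbert--Varshamov construction. Let $\{x_1,\dots,x_N\}$ be a subgroup of $\{\pm1\}^D$ that is maximal among those with minimum Hamming distance at least $D/4$. Every point of the cube is at distance less than $D/4$ from it, since otherwise the coset of that point could be added. Hoeffding's inequality then gives $N\ge e^{D/8}$. Moreover,
\[
|x_i|^2=D,\qquad x_i\cdot x_j\le D/2\quad(i\ne j).
\]
Pad the codewords with zeros, let $p$ be uniform on them, and write $X=x_I$. Let $w_i(t)$ be the posterior weights, and put $\ell_i=\log(w_i/(1-w_i))$ and $\ell=\ell_I$. Multiplication by codewords acts transitively on the code by isometries. Hence the law of $\ell$ given $I$ does not depend on $I$.

\paragraph{The window.}
Condition on $I=1$ and set $v_j=x_j-x_1$. Then
\[
\ell(t)=-\log\sum_{j\ne1}e^{v_j\cdot B_t-t|v_j|^2/2},\qquad d\ell=\tfrac12|\bar v_t|^2dt-\bar v_t\cdot dB_t,
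\]
where $\bar v_t$ is a convex combination of the $v_j$, $j\neq 1$. Since $-\bar v_t\cdot x_1\ge D/2$, we have $D/4\le|\bar v_t|^2\le4D$.

Put $h=1/(100D)$. Over a time $h$, the drift contributes at most $0.02$ and the quadratic variation is at most $0.04$. Doob's inequality gives the following property, conditionally on the past at any bounded stopping time:
\begin{equation}\label{eq:stay}
\text{with probability at least $\tfrac12$, $\ell$ stays within $1$ of its current value for a time $h$.}
\end{equation}

The mean of $\ell$ starts at $-\log(N-1)\in[-D,-D/10]$ and has slope in $[D/8,2D]$. It therefore vanishes at some $\tau\in[1/20,8]$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\ell(t)\le4Dt$.

Let $\tau_\pm=\tau\pm100/\sqrt D$. For large $D$ we have $[\tau_-,\tau_++h]\subset[1/40,9]$. By Chebyshev's inequality, each of the events $\ell(\tau_-)\ge0$ and $\ell(\tau_+)\le0$ has probability at most $36/12.5^2<1/4$. So $\ell$ has a zero in $[\tau_-,\tau_+]$ with probability at least $1/2$. Applying~\eqref{eq:stay} at the first such zero, we obtain
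\begin{equation}\label{eq:occ}
\int_{\tau_-}^{\tau_++h}\PP(|\ell(t)|\le1)\,dt\ge\frac1{400D}.
\end{equation}

For $t\in[s,(1+\gamma)s)$, write $t^*=t$ in the general case and $t^*=s$ in the frozen case. We claim that, for some $s\in[1/40,9]$,
\[
\Pi:=\int_s^{(1+\gamma)s}\PP(|\ell(t^*)|\le1)\,dt\ge\frac{c\gamma}{\sqrt D}.
\]
The interval in~\eqref{eq:occ} has length at most $201/\sqrt D$. In the frozen case, choose $s$ where the integrand is at least its average. In the general case $\gamma\sqrt D\le1$, so the interval is covered by $C/(\gamma\sqrt D)$ intervals of the form $[s,(1+\gamma)s)$. Choose the one with the largest integral.

\paragraph{The error.}
Let $\xi_1,\dots,\xi_N$ be independent fair signs. On $[s,(1+\gamma)s)$ use the centered error
\[
e=\eta\sum_i\xi_i\,x_i\,\one\{|\ell_i(t^*)|\le1\},\qquad\eta=\frac{\eps}{2\sqrt{D\Pi}}.
\]
By scaling, this interval can be made step $0$. We compute before scaling, and write $\delta$ for the linear response. Since $|\ell_i|\le1$ implies $w_i\ge1/4$,
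\[
\sum_i\PP(|\ell_i|\le1)\le4\sum_i\EE\big[w_i\one\{|\ell_i|\le1\}\big]=4\,\PP(|\ell|\le1).
\]
The energy is thus at most $4\eta^2D\Pi=\eps^2$. Next, $x_I\cdot(x_I-m_t(Y_t))\ge\frac D2(1-w_I(t))$, so
\[
\Ee\,\EE|\delta(X)|\ge\Ee\,\EE[\xi_I\delta(X)]\ge\frac{\eta D}2\int_s^{(1+\gamma)s}\EE\big[\one\{|\ell(t^*)|\le1\}(1-w_I(t))\big]dt .
\]
Given $|\ell(t^*)|\le1$, we have $\ell(t)\le2$ with probability at least $1/2$. This is trivial in the general case. In the frozen case it follows from~\eqref{eq:stay}, because $\gamma s\le h$. Finally, $\ell(t)\le2$ implies $1-w_I(t)\ge1/9$. Hence
\[
\Ee\,\EE|\delta(X)|\ge\frac{\eta D\Pi}{36}=\frac{\eps\sqrt{D\Pi}}{72}\ge c\,\eps\,D^{1/4}\sqrt\gamma ,
\]
and Lemma~\ref{lem:exp} concludes. \qed

\subsection{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

We specify the kicks in~\eqref{eq:walk}. They act on the first three coordinates only. A unimodal density $\varphi$ satisfies $\sum_{n\in\ZZ}\varphi(z+nh)\le1/h+\max\varphi$. Consequently, a real Gaussian variable $G$ with variance at least $1/2$ satisfies
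\begin{equation}\label{eq:lattice}
\PP\big(\operatorname{dist}(G,h\ZZ)\le r\big)\le4r/h\qquad(0<h\le1,\ r>0).
\end{equation}

\paragraph{The cascade.}
Choose $J$ with $\gamma^{-2/5}\le2^J<2\gamma^{-2/5}$. Set $h_j=2^j\sqrt\gamma$ and $\rho=\gamma^{-1/20}$, and note that $h_{J-1}\le\gamma^{1/10}$. Let $A_0=\RR^3$ and
\[
A_j=\big\{v\in\RR^3:\ \operatorname{dist}_\infty(v,h_{j-1}\ZZ^3)\le(j+1)\sqrt\gamma\big\},\qquad1\le j\le J .
\]
Let $U$ be uniform on $[0,1)^3$ and $U'$ uniform on $[-1,1]$, both drawn afresh at every step. The stages of the cascade are the kicks
\[
\zeta^{(j)}(v)=\one_{A_j}(v)\big(h_j\lfloor v/h_j+U\rfloor-v\big)\quad(0\le j<J),\qquad
\zeta^{(J)}(v)=\one_{A_J}(v)\,(\rho U',0,0),
\]
where the floor is taken coordinatewise. They are bounded. They are centered at every $v$, because $\Ee\lfloor z+U\rfloor=z$. We call the last one the \emph{throw}.

\paragraph{Its energy.}
By~\eqref{eq:lattice}, the set $A_j$ has $\nu_k$-probability at most $512(j+1)^38^{-j}$. By~\eqref{eq:cost}, using stage $j$ at any step $k\le1/\gamma$ costs at most
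\[
E_j=C(j+1)^32^{-j}\quad(j<J),\qquad E_J=C(J+1)^3\rho^2\gamma^{-1}\gamma^{6/5}=C(J+1)^3\gamma^{1/10}.
\]
Hence $\sum_{j\le J}E_j\le C_0$ for an absolute constant $C_0\ge1$.

\paragraph{Its success probability.}
Run the stages at consecutive steps, from any starting point. If the walk is in $A_{j-1}$ at stage $j-1$, the kick puts it on $h_{j-1}\ZZ^3$. After the noise $s_kZ_k$, it is in $A_j$ unless one of three standard Gaussian coordinates exceeds $2(j+1)$ in absolute value. The throw is therefore applied with probability at least
\begin{equation}\label{eq:success}
1-\sum_{j\ge1}6e^{-2(j+1)^2}\ge0.99 .
\end{equation}
Here and below, probabilities include the randomness of the kicks.

\paragraph{Proof of (i).}
Use stage $j$ at step $j$. The rounding kicks have total length $O(\gamma^{1/10})$. By~\eqref{eq:success}, the first coordinate of the output exceeds $\sqrt\rho$ in absolute value with probability at least $0.99-o(1)$. Under $p$, this event has probability $o(1)$. Thus $\Ee\,\TV(q,p)\ge1/2$ for small $\gamma$.

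\paragraph{Proof of (ii).}
We use coordinates $4$ to $6$ of the walk, denoted $V_k''$, to stagger the cascades. These coordinates are never kicked. Put $\kappa=\eps^2/(2C_0)$ and $n=\lfloor1/(2\gamma)\rfloor$. Limits are taken as $\gamma\to0$ with $\kappa$ fixed.

Tile $\RR^3$ by cubes of side $\gamma^{2/5}$, and give some of the cubes a label in $\{0,\dots,n-1\}$. At step $k$, if the cube containing $V_k''$ has a label $i$ with $0\le k-i\le J$, use stage $k-i$. Otherwise, do not kick. For any fixed labeling, these errors are frozen and satisfy Assumption~\ref{ass}. They involve only the first $n+J\le1/\gamma$ steps.

To find a suitable labeling, label the cubes independently at random. Each value is taken with probability $\kappa\gamma$, and no label is given with the remaining probability.

\emph{Every label is rare.}
Fix $k<n+J$ and a label $i$. Consider the mass of the cubes labeled $i$, either under the marginal of $\nu_k$ or under the law of $V_k''$. (These two laws differ only for the Euler scheme.) This mass is a sum of independent variables in $[0,\gamma^{6/5}]$, and its mean is $\kappa\gamma$. By Chernoff's bound, it exceeds $2\kappa\gamma$ with probability at most $\exp(-\kappa\gamma^{-1/5}/3)$. A union bound shows that, with probability $1-o(1)$,
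\begin{equation}\label{eq:rare}
\text{all these masses are at most }2\kappa\gamma .
\end{equation}

\emph{A full cascade is often scheduled.}
Call a step $k<n$ calm if $V_k'',\dots,V_{k+J}''$ lie in one cube. By~\eqref{eq:lattice}, $V_k''$ is within $\gamma^{9/20}$ of a face with probability at most $12\gamma^{1/20}$. By Kolmogorov's inequality, some coordinate moves by more than $\gamma^{9/20}$ within $J$ steps with probability at most $J\gamma^{1/10}$. The number $N$ of calm steps thus has mean $(1-o(1))n$.

If the label of a cube equals a calm step spent in that cube, then all stages are used in order. Condition on the path $V''$. For a cube with $N'$ calm steps, this happens with probability $\kappa\gamma N'$, independently across cubes. A full cascade is therefore scheduled with probability at least
\[
\EE\big[1-e^{-\kappa\gamma N}\big]\ge\tfrac12\kappa\gamma\,\EE N\ge\kappa/5 .
\]
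Hence we can fix a labeling that satisfies~\eqref{eq:rare} and schedules a full cascade with probability at least $\kappa/6$.

\emph{Energy.}
Since $\nu_k$ is a product measure,~\eqref{eq:rare} gives $\eps_k^2\le2\kappa\gamma\sum_jE_j\le\gamma\eps^2$. At most $1/\gamma$ steps are involved, so the total energy is at most $\eps^2$.

\emph{Output.}
The schedule depends only on $V''$, which is independent of $U$, $U'$ and the noise in the first three coordinates. By~\eqref{eq:success}, at least one throw is applied with probability at least $\kappa/7$.

By~\eqref{eq:rare}, each stage is scheduled at most $2\kappa\gamma n\le1$ times in expectation. The rounding kicks therefore have expected total length $O(\gamma^{1/10})$. Given the past, a throw leaves the running sum of the throws in $[-\sqrt\rho,\sqrt\rho]$ with probability at most $\rho^{-1/2}$. Since the expected number of throws is at most $1$, the probability that this ever happens is at most $\rho^{-1/2}$.

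So, with probability at least $\kappa/7-o(1)$, the sum of the throws exceeds $\sqrt\rho=\gamma^{-1/40}$ in absolute value. The rest of the first coordinate of the output is bounded in probability. For small $\gamma$, this gives
\[
\Ee\,q\big(|x^{(1)}|>\gamma^{-1/50}\big)\ge\kappa/8 .
\]
The same set has $p$-probability $o(1)$, which gives the bound in total variation. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

The upper bound follows from Theorem~\ref{thm:upper}, since $\Lambda\le2\omega\sqrt d$. For the lower bound, we spread the two examples over time.

\begin{lem}[Spreading an example]\label{lem:spread}
Let $p$ be Gaussian or finitely supported. Suppose that errors satisfying Assumption~\ref{ass} vanish outside the first $K/2$ steps, have energy at most $E$, and give $\Ee\,\TV(q,p)\ge\eta>0$. Then for every $\kappa\in(0,1]$ there are a distribution $p'$ on $\RR^d$ and errors satisfying Assumption~\ref{ass}, with output law $q'$, such that
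\[
\eps_k^2\le4\kappa E/K\quad\text{for all }k,\qquad\Ee\,\TV(q',p')\ge\kappa\eta/2 .
\]
The new errors are frozen if the original ones are.
\end{lem}

\begin{proof}
Let $n=\lceil K/2\rceil$, fix a unit vector $u$, and let $r$ be large. For $0\le i<n$, rescale the example so that its errors start at step $i$, and translate it by $z_i=iru$. Call the resulting data $p_i$, and give it the weight $\pi_i=\kappa/n$ and an independent copy of the errors. Add a point mass $p_n$ at $z_n=nru$, with weight $\pi_n=1-\kappa$ and no errors.

Let $p'=\sum_i\pi_ip_i$. At step $k$, use the error of the component whose center $z_i$ is nearest to $\hat Y_{t_k}/t_k$. This rule preserves Assumption~\ref{ass} and keeps frozen errors frozen.

Fix the errors and let $r\to\infty$. Condition on $X$ being drawn from component $i$, and work in coordinates centered at $z_i$. With probability tending to one, the nearest center is $z_i$ at every grid time. On compact sets, the other components have posterior weights that are exponentially small in $r^2$, and posterior means of size $O(r)$. The denoiser of $p'$ therefore converges to that of $p_i$, uniformly along the path. It follows that the Girsanov density $L$ of the mixture converges in probability to the density $L_i$ of component $i$.

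Writing $\EE_i$ for the conditional expectation given the component, we have
\[
\sum_i\pi_i\,\EE_iL=1=\sum_i\pi_i\,\EE_iL_i .
\]
By Scheff\'e's lemma, the convergence thus holds in $L^1$. Hence $\TV(q',\sum_i\pi_iq_i)\to0$, where $q_i$ is the output law of component $i$ alone. The components move infinitely far apart, so
\[
\TV(q',p')\to\sum_i\pi_i\,\TV(q_i,p_i).
\]
By bounded convergence, $\Ee\,\TV(q',p')$ has a limit of at least $\kappa\eta$. Likewise, the energy of step $k$ converges to the weighted sum of the energies of the components at that step. Each original step appears at most once in this sum, so the limit is at most $\kappa E/n\le2\kappa E/K$. It remains to take $r$ large enough.
\end{proof}

Put $G=\min(1,d^{1/4}\sqrt\gamma)$. Apply Lemma~\ref{lem:spread} to Theorem~\ref{thm:code} with $\kappa=1/4$. Apply it also to Theorem~\ref{thm:cascade}(i) with $\kappa=\eps^2/(4C_0)$, which is allowed because $J+1\le K/2$ for small $\gamma$. Both resulting examples satisfy $\eps_k^2\le\eps^2/K$, and they give
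\[
\mathcal R\ge c\,\eps G-C\eps^2\qquad\text{and}\qquad\mathcal R\ge c\,\eps^2 .
\]
Adding a large multiple of the second inequality to the first yields $\mathcal R\ge c(\eps^2+\eps G)$. When $\gamma\le1/d$, the frozen version of Theorem~\ref{thm:code} has $D_*=d$, so both examples can be taken frozen. \qed

\end{document}
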